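\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\UN}{\mathrm U(N)}
\newcommand{\hh}{\mathfrak h}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}

\title{Frozen Random Unitary Networks Are Universal and Have\\
No Spurious Local Minima at Depth $N+o(N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of width $N$ in which $L$ trainable diagonal phase layers
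alternate with frozen random unitary matrices. A parameter count shows that
such a network needs $L\ge N+1$ to represent every unitary matrix. Numerical
work suggested that this depth suffices, but it is now known to fail almost
surely, and the true threshold has remained open. We prove that the threshold
is $N+o(N)$. For independent Haar mixers and $L\ge N+N^{1-c}$, with
probability $1-e^{-\Omega(N)}$, the map from phases to unitary matrices is
open at every point. On this single event, every unitary matrix is represented
exactly, and every local minimum of the squared loss is global for every
dataset. For generic inputs and targets, gradient descent converges to an
exact solution from almost every initialization. We make no assumption on the
rank of the Jacobian. The proof constructs, at every parameter value, closed
perturbation paths whose signed area moves the output along any prescribed
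gradient.
\end{abstract}

\section{Introduction}

Many learning architectures train only coordinatewise parameters and leave the
mixing of coordinates to fixed matrices. When norms must be preserved, as in
unitary recurrent networks \cite{ASB} and optical networks \cite{Lin}, these
parameters are phases. The resulting model is
\begin{equation}\label{eq:model}
\Phi(\theta)=D_0Q_1D_1Q_2\cdots Q_{L-1}D_{L-1},
\qquad D_j=e^{i\diag(\theta_j)},\quad \theta_j\in\R^N,
\end{equation}
where the \emph{mixers} $Q_j\in\UN$ are frozen and the \emph{masks} $D_j$ are
trained. Two thresholds govern this model. The \emph{representation threshold}
is the depth at which $\Phi$ reaches every unitary matrix. The
\emph{optimization threshold} is the depth at which, in addition, fitting a
target has no spurious local minima. Scalar phases commute with all factors, so
the model has at most $L(N-1)+1$ effective parameters. Since $\dim\UN=N^2$,
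both thresholds are at least $N+1$.

Our main result is that, for random mixers, both thresholds equal
$(1+o(1))N$. Thus a vanishing fraction of extra parameters gives exact
universality and removes all spurious local minima. Both statements follow from
one geometric fact: $\Phi$ is an open map.

The obstacle is that a minimizer may sit where the Jacobian is singular, so
its rank at a typical point says little. We therefore work to second order. A
vector in the kernel of the Jacobian describes a closed polygon of Hermitian
matrices, and the second derivative of a loss along this vector is a signed
area of the polygon. We show that polygons of negative area exist for all
parameters and all gradients simultaneously. Gradients with many comparable
eigenvalues are treated by reordering the layers. Gradients dominated by a few
eigenvalues need an explicit family of loops, because the masks can steer a few
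vectors into highly atypical positions.

Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:theory} states
the results and derives their consequences. Appendix~\ref{app} proves the main
estimate in full.

\section{Relation to prior work}\label{sec:prior}

Products of phase masks and fast transforms were used as recurrent matrices in
\cite{ASB}. Wisdom et al.\ \cite{Wisdom} showed by a dimension count that this
parametrization is incomplete. Specially designed meshes of two-mode rotations
are universal with an essentially optimal number of parameters
\cite{Reck,Clements,BW}. For Fourier mixers and even $N$, the best bound that
we know is $2N+5$ masks \cite{GQ}. These constructions depend on the exact
algebraic form of the mixers. For general dense mixers, group generation gives
universality at some finite depth \cite{BK}.

The question studied here comes from Saygin et al.\ \cite{Saygin} and Zelaya,
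Markowitz and Miri \cite{ZMM}. Their experiments suggested that unstructured
mixers are universal at the parameter-counting depth. The closest theoretical
work is that of \'Alvarez-Vizoso and Barral \cite{AVB}. They proved that
independent Haar mixers are almost surely \emph{not} universal at $L=N+1$, and
left minimal universal depths open. To our knowledge, no upper bound linear in
$N$ was known for random mixers. Results for unconstrained diagonal factors
\cite{HP,GRP} use diagonal entries of arbitrary modulus and do not apply to
phases.

On the optimization side, Kiani, Lloyd and Maity \cite{KLM} observed
numerically, for a related alternating model, that gradient descent learns
unitaries once there are about $N^2$ parameters. The usual explanations of such
transitions assume a surjective Jacobian \cite{RHR} or study its maximal rank
\cite{Larocca}. They do not exclude traps at singular points. Local openness as
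a tool for landscape analysis is developed in \cite{NR,LKB}, and obtaining
openness from the Hessian on the kernel of the Jacobian is classical in
geometric control \cite{AS}. Our contribution is to verify such a condition at
every point, with only $(1+o(1))N^2$ parameters. The proof also uses
concentration on the unitary group \cite{Meckes}, Kashin representations
\cite{Kashin,LV}, and a product-of-resolvents device of Bai and Silverstein
\cite{BS}.

\section{Our Second-Order Theory}\label{sec:theory}

\paragraph{Standing notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\cdot\|_*$ for the trace norm. The real space of
traceless Hermitian $N\times N$ matrices, with the Frobenius inner product, is
$\hh$. The gradient of a loss $\ell:\UN\to\R$ at $W$ is the Hermitian matrix
$Y$ such that $\ell(e^{iH}W)=\ell(W)+\tr(YH)+o(\|H\|)$ for Hermitian $H$.

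\subsection{Closed paths and their area}

Fix $\theta$. Define the \emph{frames} $U_0=I$ and $U_{j+1}=U_jD_jQ_{j+1}$.
For a perturbation $h=(h_j)$ of the phases, put $H_j=U_j\diag(h_j)U_j^*$.
Telescoping gives
\[
\Phi(\theta+h)=e^{iH_0}e^{iH_1}\cdots e^{iH_{L-1}}\Phi(\theta).
\]
Thus the Jacobian sends $h$ to $\sum_jH_j$. For Hermitian $Y$, define the
\emph{area form}
\[
B_Y(h):=\sum_{j<k}\omega_Y(H_j,H_k),\qquad
\omega_Y(A,A'):=i\tr\bigl(Y[A,A']\bigr).
\]
It is real, and it does not change when a multiple of $I$ is added to $Y$ or to
any $H_j$. Suppose that $\sum_jH_j=0$ and that $\ell$ is $C^2$ near
$\Phi(\theta)$, with gradient $Y$ there. The Baker--Campbell--Hausdorff formula
then gives
\begin{equation}\label{eq:second}
\ell(\Phi(\theta+th))=\ell(\Phi(\theta))+\tfrac{t^2}{2}B_Y(h)+O(t^3).
\end{equation}

\begin{theorem}[Negative area at every parameter]\label{thm:area}
There are absolute constants $c,c'>0$ and $N_0$ with the following property.
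Let $N\ge N_0$ and $L\ge N+N^{1-c}$, and let the mixers be independent and Haar
distributed. With probability at least $1-e^{-c'N}$, for every $\theta$ and
every $Y\in\hh$ there is a unit vector $h$ such that
\[
\sum_jH_j=0,\qquad B_Y(h)\le-\frac{\|Y\|}{2N}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
For fixed $\theta$, the frames are independent Haar matrices. By concentration
and a union bound, the frames at \emph{every} $\theta$ are within squared
distance $N^{1+\gamma}$ of any prescribed typical configuration, for a small
$\gamma>0$. A perturbation of this size can spoil only slightly more than $N$
directions. It therefore suffices to find a larger space of negative
directions.

We use the first $o(N)$ layers to draw a path and the next $N+o(N)$ layers to
close it. If $\|Y\|_F/\|Y\|$ is large, exchanging two groups of layers changes
$B_Y$ in many directions, while reversing all layers changes its sign. Both
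operations preserve the law of the frames, so there must be many negative
directions. Otherwise we draw many square loops along a leading eigenvector of
$Y$. The details are in Appendix~\ref{app}.
\end{proof}

\subsection{Openness and exact universality}

\begin{theorem}[Openness]\label{thm:open}
On the event of Theorem~\ref{thm:area}:
\begin{enumerate}
\item[(i)] $\Phi$ is an open map onto $\UN$.
\item[(ii)] For every $\ell:\UN\to\R$, each local minimizer of $\ell\circ\Phi$
is mapped to a local minimizer of $\ell$.
\item[(iii)] If $\ell$ is $C^2$, and $\ell\circ\Phi$ has zero gradient and
positive semidefinite Hessian at $\theta$, then $\Phi(\theta)$ is a critical
point of $\ell$.
\end{enumerate}
In contrast, for $N\ge2$, $L\le N$ and any mixers, the image of $\Phi$ has Haar
measure zero.
\end{theorem}

\begin{proof}
Suppose that $\Phi$ is not open at $\theta^0$. Then there are a closed ball
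$\mathcal B$ centered at $\theta^0$ and unitaries $V_k\notin\Phi(\mathcal B)$
with $\epsilon_k:=\|V_k-\Phi(\theta^0)\|_F\to0$. Let $\theta^k$ minimize
\[
\|\Phi(\theta)-V_k\|_F+\sqrt{\epsilon_k}\,\|\theta-\theta^0\|^2
\]
over $\mathcal B$. Comparison with $\theta^0$ shows that $\theta^k\to\theta^0$
and that $\Phi(\theta^k)V_k^*=e^{iA_k}$ with $0\ne A_k\to0$. The loss
$W\mapsto\|W-V_k\|_F$ is smooth near $\Phi(\theta^k)$. Its gradient there is
$Y_k=\sin(A_k)/\|e^{iA_k}-I\|_F$, so $\|Y_k\|_F\to1$.

For large $k$, the point $\theta^k$ is interior. Differentiating along a global
phase gives $\tr Y_k\to0$. Hence the traceless part of $Y_k$ eventually has
operator norm at least $1/(2\sqrt N)$. By Theorem~\ref{thm:area} and
\eqref{eq:second}, the penalized objective has a second derivative at most
$-1/(4N^{3/2})+2\sqrt{\epsilon_k}$ in some unit direction. This is negative for
large $k$, which contradicts minimality. So $\Phi$ is open. Its image is also
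compact, and $\UN$ is connected. This proves (i), and (ii) follows from
openness.

For (iii), let $Y$ be the gradient of $\ell$ at $\Phi(\theta)$. Stationarity
along a global phase gives $Y\in\hh$. Then \eqref{eq:second} and
Theorem~\ref{thm:area} force $Y=0$. Finally, for $L\le N$ the map $\Phi$
factors through a torus of dimension $L(N-1)+1<N^2$.
\end{proof}

\subsection{Consequences for training}

\begin{corollary}[Least squares]\label{cor:ls}
On the event of Theorem~\ref{thm:area}, let $X,X'\in\C^{N\times s}$ be any data
and put $f(\theta)=\|\Phi(\theta)X-X'\|_F^2$.
\begin{enumerate}
\item[(i)] Every local minimum of $f$ has value $\min_{W\in\UN}\|WX-X'\|_F^2$.
\item[(ii)] Suppose that $XX^*$ has $N$ distinct positive eigenvalues and that
$X'=VX$. For Haar-almost every $V$, and for every sufficiently small step size,
gradient descent on $f$ converges from almost every initialization to a point
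with $\Phi(\theta)=V$.
\end{enumerate}
\end{corollary}

\begin{proof}
On $\UN$, the loss $\ell(W)=\|WX-X'\|_F^2$ is a constant minus
$2\operatorname{Re}\tr(WA)$, where $A=XX'^*$. At a critical point, $WA$ is
Hermitian. If the Hessian is positive semidefinite, the variations
$e^{itvv^*}W$ show that $WA\succeq0$. Then $\tr(WA)=\|A\|_*$, which is the
largest possible value. With Theorem~\ref{thm:open}(ii), this proves (i).

For (ii), put $\Sigma=XX^*$. At a critical point of $\ell$, the matrix
$V^*W\Sigma$ is Hermitian and has square $\Sigma^2$. Hence $W=V\Lambda$, where
$\Lambda$ is one of the $2^N$ sign matrices in the eigenbasis of $\Sigma$. By
Sard's theorem and invariance of Haar measure, for almost every $V$ all these
points are regular values of $\Phi$.

Let $\theta$ be a critical point of $f$ with positive semidefinite Hessian. By
Theorem~\ref{thm:open}(iii), $\Phi(\theta)$ is one of the points $V\Lambda$.
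The Jacobian at $\theta$ is onto, so the Hessian of $\ell$ is positive
semidefinite there and $\Phi(\theta)=V$. Thus the Hessian has a negative
eigenvalue at every other critical point of $f$. Since $f$ is analytic on a
compact torus, the {\L}ojasiewicz inequality shows that gradient descent with a
small step converges to a critical point \cite{AMA}. The initializations that
lead to a critical point with a negative Hessian eigenvalue form a null set
\cite{Lee}.
\end{proof}

\begin{remark}[Scope]
The result is asymptotic. The proof gives $c=1/5000$ and a very large $N_0$,
and we have not optimized either. It does not determine the lower-order term of
the threshold, and it gives no convergence rate for gradient descent. It uses
independence of the mixers, so it does not cover a single repeated mixer such
as the Fourier transform.
\end{remark}

\appendix
\section{Proofs}\label{app}

\subsection{Conventions and probabilistic tools}

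Throughout, $N$ is sufficiently large and all implied constants are absolute.
Set
\[
K=\lceil N^{1/4000}\rceil,\qquad r=K^{70},\qquad q=K^{192},\qquad d_0=K^9N.
\]
Note that $K$ exceeds every fixed multiple of $\log N$. Let $w$ be the largest
even integer with $4rqw\le N/K$, and put
\[
m=4rqw,\qquad m'=\lceil (N+1)(1+1/K)\rceil,\qquad n=m+m'.
\]
Then $N/(2K)\le m\le N/K$. With $c=1/5000$ we also have
$n+1\le N+3N/K\le L$. We perturb only masks $1,\dots,n$. The first $m$ of these
form the \emph{test block}, and the other $m'$ form the \emph{closing block}.

Let $\mathcal X$ be the space of tuples $h=(h_1,\dots,h_n)$ of vectors in
$\R^N$, each with zero sum. Given frames $U=(U_1,\dots,U_n)$, write
$J_jh_j=H_j$ and $Jh=\sum_jH_j$. Each $J_j$ is an isometry into $\hh$. The
adjoint representation on $\hh$ is irreducible, so for a Haar frame
\begin{equation}\label{eq:iso}
\E J_jJ_j^*=\mathrm{Id}/(N+1).
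\end{equation}

We often \emph{trim}: a positive semidefinite form with trace at most $a$ is at
most $\eta\|\cdot\|^2$ on a subspace of codimension at most $a/\eta$. We also
use that preimages under linear maps do not increase codimension. Dimensions are
real dimensions.

\paragraph{Dyadic decomposition.}
Halve $\{1,\dots,n\}$ recursively, down to singletons. Each index belongs to at
most $K/4$ of the resulting intervals $I$, including the whole interval. Put
$H_I=\sum_{j\in I}H_j$ and $\cJ h=(H_I)_I$. Then
$\|\cJ h\|\ge\max(\|h\|,\|Jh\|_F)$ and $\|\cJ\|^2\le K\|J\|^2/4$. The area
$B_Y(h)$ is the sum of $\omega_Y(H_I,H_{I'})$ over pairs of siblings $I<I'$.
For a unit vector $v$ and Hermitian $A,A'$,
\begin{equation}\label{eq:rankone}
\omega_{vv^*}(A,A')=-2\operatorname{Im}\bigl((Av)^*A'v\bigr).
\end{equation}
Diagonalizing $Y$ therefore gives
\begin{equation}\label{eq:dyadic}
B_Y(h)=\Omega_Y(\cJ h),\qquad |B_Y(h)|\le M_{|Y|}(h),\qquad
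M_W(h):=\sum_I\tr(WH_I^2).
\end{equation}
Here $\Omega_Y$ is a quadratic form of norm at most $\|Y\|$. It is linear in
$Y$ and independent of the frames. For $W\succeq0$, the form $M_W$ has trace at
most $(K/4)n\tr W\le KN\tr W$.

\paragraph{Bounded and close tuples.}
Call $U$ \emph{bounded} if $\|J\|^2\le K$ and the map
$(\Delta_j)\mapsto\sum_jU_j\Delta_jU_j^{\top}$ on complex diagonal matrices
also has squared norm at most $K$, for the Frobenius norms. Call $U$ and $U'$
\emph{close} if $\sum_j\|U_j-U_j'\|_F^2\le KN$. Objects built from $U'$ carry a
prime. For unit vectors, $\|uu^*-u'u'^*\|_F\le2\|u-u'\|$. Hence, if $U$ is
close to a bounded tuple $U'$, then
\begin{equation}\label{eq:close}
\|J-J'\|_F^2\le4KN,\qquad \|\cJ'\|\le K,\qquad \|\cJ-\cJ'\|_F^2\le K^2N.
\end{equation}

An event holds \emph{overwhelmingly} if it fails with probability
$\exp(-\Omega(KN^2))$. An intersection of $N^{O(N^2)}$ such events still holds
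overwhelmingly.

\begin{lemma}\label{lem:tools}
The following statements hold for independent Haar matrices.
\begin{enumerate}
\item[(i)] If a set $\cS$ of tuples of a given length has probability at least
$N^{-3}$, then overwhelmingly the random tuple is close to a member of $\cS$.
\item[(ii)] The tuple $(U_1,\dots,U_n)$ is bounded with probability at least
$1-N^{-10}$.
\item[(iii)] There is an absolute constant $C_0$ such that, with probability
$1-e^{-\Omega(N)}$ over $Q$, every unit vector equals $z+Qz'$ for some $z,z'$
with $\|z\|_\infty,\|z'\|_\infty\le C_0/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give a product of copies of $\UN$ the metric
$(\sum_j\|U_j-U_j'\|_F^2)^{1/2}$. By \cite[Theorem 5.17]{Meckes}, every
$1$-Lipschitz function $F$ satisfies
\begin{equation}\label{eq:conc}
\mathbb P(F\ge\E F+t)\le e^{-(N-2)t^2/24}.
\end{equation}
Let $F$ be the distance to $\cS$. Applying \eqref{eq:conc} to $-F$ gives
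$\E F\le1$. Now apply it to $F$ with $t=\sqrt{KN}/2$.

(ii) We use the matrix Chernoff bound \cite{Tropp}. If a sum of independent
orthogonal projections in dimension $d$ has a mean of norm $\mu$, then its norm
exceeds $t\ge e\mu$ with probability at most $d(e\mu/t)^t$. Each of the two
maps, multiplied by its adjoint, is such a sum. For $J$, the mean is given by
\eqref{eq:iso}. For the second map, each projection has mean
$2\,\mathrm{Id}/(N+1)$ on complex symmetric matrices, again by irreducibility.
Take $d\le N^2$, $\mu\le4$ and $t=K$.

(iii) This is Kashin's theorem \cite{Kashin,LV}. We include a proof for the
complex case. For fixed unit vectors,
$\mathbb P(|u^*Qv|>1/4)=(15/16)^{N-1}$. Let $k=\lfloor c_1N\rfloor$, and take
$1/4$-nets of the unit spheres of all coordinate subspaces with $k$
coordinates. There are at most $\binom Nk^29^{4k}$ pairs of net points. For
small $c_1$, it follows that with probability $1-e^{-\Omega(N)}$ every
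$k\times k$ submatrix of $Q$ has norm at most $1/2$.

Keeping only the $k$ largest entries of a vector $x$ changes it by at most
$\|x\|_1/\sqrt k$. Thus every unit vector satisfies
\[
1=x^*Q(Q^*x)\le\tfrac12+(\|x\|_1+\|Q^*x\|_1)/\sqrt k.
\]
The function $\|x\|_1+\|Q^*x\|_1$ is the support function of the convex set
$\{z+Qz':\|z\|_\infty,\|z'\|_\infty\le1\}$. This set therefore contains the
ball of radius $\sqrt k/2$.
\end{proof}

Call a tuple \emph{spreading} if $Q=U_j^*U_{j+1}$ has the property in (iii) for
every odd $j<m$.

\subsection{Closing a path}

\begin{lemma}\label{lem:closing}
For independent Haar frames, the following holds overwhelmingly. The tuple $U$
is close to a bounded tuple. Moreover, there are a subspace $\cG\subseteq\hh$
of codimension at most $d_0$ and a linear map $R:\cG\to\mathcal X$, with values
supported on the closing block, such that
\[
JR=\mathrm{Id}_{\cG},\qquad \|R\|\le\|\cJ R\|\le K^4.
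\]
\end{lemma}

The existence of $(\cG,R)$ depends only on the frames of the closing block.

\begin{proof}
Let $S=\sum_{j>m}J_jJ_j^*$, $d=N^2-1$ and $\alpha=m'/(N+1)\in[1+1/K,2]$.

\emph{Step 1: A resolvent equation.}
Fix $0<s\le1$ and an index $j>m$. Put
\[
G=(S+s)^{-1},\qquad G_0=(S-J_jJ_j^*+s)^{-1},\qquad A=J_j^*G_0J_j.
\]
Let $g=\E\tr G/d$ and $g_0=\E\tr G_0/d$. The operator $G_0-G$ has rank less
than $N$ and norm at most $1/s$. Hence $|g-g_0|=O(1/(sN))$. The same rank bound
and the Efron--Stein inequality give
$\operatorname{Var}(\tr G_0/d)=O(1/(s^2N))$. By \eqref{eq:iso},
$\E\tr(A-g_0I)=0$.

Let $u_a$ be the columns of $U_j$, let $P_a=u_au_a^*-I/N$, and let
$A_{ab}=\langle P_a,G_0P_b\rangle$. Then $A$ is the compression of $(A_{ab})$
to vectors with zero sum.

For $a\ne b$, condition on $G_0$ and $u_b$. Let $W$ be the compression of the
traceless matrix $G_0P_b$ to $u_b^\perp$. Both $\|W\|_F$ and $|\tr W|$ are at
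most $1/s$. Since $u_a$ is uniform on the unit sphere of $u_b^\perp$,
\[
\E[A_{ab}^2\mid G_0,u_b]=\frac{(\tr W)^2+\|W\|_F^2}{N(N-1)}
\le\frac{2}{s^2N(N-1)}.
\]
Given $G_0$, the entry $A_{aa}$ is a $(4/s)$-Lipschitz function of $U_j$ with
mean $(1-1/N)\tr G_0/d$. By \eqref{eq:conc}, its conditional variance is
$O(1/(s^2N))$. Summing over all entries gives $\E\|A-g_0I\|_F^2=O(s^{-2})$.

Apply the identity
\[
\frac1{1+x}=\frac1{1+g_0}-\frac{x-g_0}{(1+g_0)^2}
+\frac{(x-g_0)^2}{(1+g_0)^2(1+x)}
\]
to the eigenvalues of $A\succeq0$. We obtain
$\E\tr(I+A)^{-1}=(N-1)/(1+g_0)+O(s^{-2})$. The Woodbury formula gives
$J_j^*GJ_j=I-(I+A)^{-1}$. Summing its trace over $j$ and using
$\tr(SG)=d-s\tr G$, we find
\begin{equation}\label{eq:mp}
sg+\frac{\alpha g}{1+g}=1+O\Bigl(\frac1{s^2N}\Bigr).
\end{equation}

\emph{Step 2: Few small eigenvalues.}
Without the error term, \eqref{eq:mp} has the unique positive solution
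$\int(x+s)^{-1}d\mu_\alpha(x)$, where $\mu_\alpha$ is the Marchenko--Pastur law
\cite{MP}. This law is supported on $x\ge(\sqrt\alpha-1)^2\ge1/(9K^2)$. The
left side of \eqref{eq:mp} has slope at least $s$ in $g$. So $g$ differs from
that solution by $O(1/(s^3N))$.

Set $\kappa=K^{-4}$ and $p=2000$, and consider
\[
\varphi(x)=\prod_{l=1}^p\frac{l\kappa}{x+l\kappa}
=\kappa\sum_{l=1}^p\frac{b_l}{x+l\kappa},
\]
where the $b_l$ are absolute constants. On the support of $\mu_\alpha$ we have
$\varphi=O(K^{-2p})=O(1/N)$. Using $s=l\kappa$ for $l=1,\dots,p$ gives
$\E\tr\varphi(S)=O(K^8N)$. On $[0,\kappa]$ we have $\varphi\ge1/(p+1)$. Hence,
with probability at least $1/2$, the tuple is bounded and $S$ has only
$O(K^8N)$ eigenvalues below $K^{-4}$.

\emph{Step 3: Overwhelming probability.}
By Lemma~\ref{lem:tools}(i), $U$ is overwhelmingly close to such a tuple $U'$.
By \eqref{eq:close}, $J-J'$ has at most $16K^5N$ singular values above
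$K^{-2}/2$. So the restriction of $J$ to the closing block has a right inverse
$R$ of norm at most $2K^2$ on a subspace of codimension $O(K^8N)$. Removing at
most $K^2N$ further dimensions, we may assume that
$\|(\cJ-\cJ')RZ\|\le\|RZ\|$ there. Then $\|\cJ R\|\le2K^2(K+1)\le K^4$.
\end{proof}

\subsection{Negative directions for a fixed gradient}

\begin{proposition}\label{prop:fixed}
Fix $Y\in\hh$ with $\|Y\|=1$. For independent Haar frames, the following holds
overwhelmingly. If $U$ is spreading, then $\ker J$ contains a subspace of
dimension greater than $d_0$ on which $B_Y(h)\le-\|h\|^2/N$.
\end{proposition}

\begin{proof}[Proof when $\|Y\|_F^2\ge K^{40}$]
Let $\cS_Y$ be the set of bounded tuples with the following property. For some
$\sigma\in(0,1]$, the kernel of $J$ contains a subspace of dimension at least
$K^{15}N/\sigma^2$ on which $B_Y(h)\le-\sigma\|h\|^2$. We first show that
$\cS_Y$ has probability at least $N^{-3}$.

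\emph{Step 1: Interaction between two groups of layers.}
Split the test block into its two halves, and let $J^{(1)},J^{(2)}$ be the
corresponding restrictions of $J$. Consider the bilinear form
$\beta(e,e')=\omega_Y(J^{(1)}e,J^{(2)}e')$. If $s_a$ are the eigenvalues of
$Y$, then $\|\omega_Y\|_F^2=\sum_{a,b}(s_a-s_b)^2=2N\|Y\|_F^2$. By independence
and \eqref{eq:iso},
\[
\mu:=\E\|\beta\|_F^2=\frac{(m/2)^2}{(N+1)^2}\,\|\omega_Y\|_F^2\ge K^{38}N/9.
\]
Also $\|\beta\|_F^2\le(m/2)^2\|\omega_Y\|_F^2=(N+1)^2\mu$ always. So
$\|\beta\|_F^2\ge\mu/2$ with probability at least $1/(2(N+1)^2)$. With
probability at least $1/(3(N+1)^2)$, this inequality holds, $U$ is bounded, and
the conclusion of Lemma~\ref{lem:closing} holds. Fix such a tuple.

Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $\beta$. Since
$\sum_{k\le N^2}1/k=O(\log N)$, some $k$ satisfies $k\tau_k^2\ge K^{37}N$.
Boundedness gives $\tau_k\le2K$, so $k\ge3d_0$. As a quadratic form on the test
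block, $2\beta$ is at most $-\tau_k\|\cdot\|^2$ on a subspace of dimension $k$.

\emph{Step 2: Reordering.}
Restrict this subspace to vectors $e$ with $Je\in\cG$. At least $2k/3$
dimensions remain. The vector $h=e-RJe$ lies in $\ker J$, and
$\|e\|^2\le\|h\|^2\le2K^9\|e\|^2$.

Let $\pi$ be the permutation of the layers that first exchanges the two halves
of the test block and then reverses the order of all $n$ layers. Let $B_Y^\pi$
be the area form for this order. The exchange subtracts $2\beta$, and the
reversal changes the sign. Thus
\[
B_Y(h)+B_Y^\pi(h)=2\beta(e)\le-\tau_k\|e\|^2.
\]
By Weyl's inequality, one of the two forms is at most $-\tau_k\|e\|^2/2$ on a
subspace of dimension at least $k/3$. With $\sigma=\tau_k/(4K^9)$, we have
$(k/3)\sigma^2\ge K^{15}N$. Hence either $U$ or its reordering by $\pi$ lies in
$\cS_Y$. Reordering preserves the law of $U$, so
$\mathbb P(\cS_Y)\ge1/(6(N+1)^2)\ge N^{-3}$.

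\emph{Step 3: Perturbation.}
Overwhelmingly, $U$ is close to some $U'\in\cS_Y$ and satisfies the conclusion
of Lemma~\ref{lem:closing}. Take the subspace and the number $\sigma$ given by
$U'$, and set $\eta=\sigma/K^6$. Restrict to vectors with
\[
\|(\cJ-\cJ')h\|\le\eta\|h\|,\qquad Jh\in\cG.
\]
By \eqref{eq:close} and trimming, this can be done at a cost of at most
$K^{14}N/\sigma^2+d_0$ dimensions. More than $d_0$ dimensions remain.

Since $J'h=0$, we have $\|Jh\|_F\le\eta\|h\|$. The vector
$\tilde h=h-RJh\in\ker J$ therefore satisfies
\[
\|\tilde h-h\|\le K^{-2}\|h\|,\qquad
\|\cJ\tilde h-\cJ'h\|\le2\sigma K^{-2}\|h\|.
\]
By \eqref{eq:dyadic} and $\|\cJ'\|\le K$,
\[
B_Y(\tilde h)\le(-\sigma+6\sigma/K)\|h\|^2\le-\sigma\|\tilde h\|^2/4.
\]
Finally, $K^{15}N/\sigma^2\le\dim\mathcal X\le2N^2$, which gives
$\sigma/4\ge1/N$.
\end{proof}

\begin{proof}[Proof when $\|Y\|_F^2<K^{40}$]
Assume the conclusion of Lemma~\ref{lem:closing}, and let $U'$ be a bounded
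tuple close to $U$. Write $Y=Y_1+Y_2$, where $\|Y_2\|\le K^{-75}$ and
$Y_1=\sum_{v\in\mathcal V}s_vvv^*$ contains the eigenvalues of modulus greater
than $K^{-75}$. The orthonormal set $\mathcal V$ has at most $K^{190}$
elements. It contains a vector $y$ with eigenvalue $\varepsilon\in\{-1,1\}$.

\emph{Step 1: The test loops.}
Divide the test block into $r$ consecutive \emph{loops}. Divide each loop into
four \emph{sides}, and each side into $q$ \emph{windows} of $w$ layers. Let
$\xi=(\xi_1,\dots,\xi_r)\in(\C^N)^r$, a space of real dimension $2rN$. Label
the four sides of loop $l$ by
\[
\xi_l,\qquad i\varepsilon\xi_l,\qquad-\xi_l,\qquad-i\varepsilon\xi_l.
\]
Write $\xi^{(j)}$ for the label of the side containing layer $j$, and
$\xi^{(I)}$ for the label of the side containing window $I$.

Let $\lambda=2N/(qw)=8rN/m\le16rK$. For any array $z=(z_j)_{j\le m}$ with
$\|z_j\|_\infty\le C_0/\sqrt N$, define
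\[
f_{j,a}(\xi)=2\lambda\operatorname{Re}
\bigl(\overline{z_{j,a}}\,u_{j,a}^*\xi^{(j)}\bigr),
\]
where $u_{j,a}$ is column $a$ of $U_j$. This functional has norm
$2\lambda|z_{j,a}|$. Subtract from each $f_j\in\R^N$ its mean, and call the
resulting vector $e=T\xi\in\mathcal X$. It is supported on the test block, and
\begin{equation}\label{eq:T}
\|T\|^2\le\frac mr\cdot\frac{4\lambda^2C_0^2}{N}\le rK^2.
\end{equation}
If $U$ is spreading, we choose $z$ so that $U_jz_j+U_{j+1}z_{j+1}=y$ for every
odd $j<m$. Subtracting means does not change areas, so in Steps 2 and 3 we
compute with $H_j=U_j\diag(f_j)U_j^*$.

\emph{Step 2: Area between windows.}
For $v\in\mathcal V$, with $\circ$ denoting the entrywise product,
\[
H_jv=\lambda U_j\diag(U_j^*v\circ\bar z_j)U_j^*\xi^{(j)}
+\lambda U_j\diag(U_j^*v\circ z_j)U_j^{\top}\overline{\xi^{(j)}}.
\]
The first diagonal matrix has trace $(U_jz_j)^*v$. Over a pair of layers, these
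traces add up to $y^*v$. Therefore, for each window $I$,
\begin{equation}\label{eq:incr}
\sum_{j\in I}H_jv=\frac{y^*v}{q}\,\xi^{(I)}
+\lambda F\xi^{(I)}+\lambda\tilde F\,\overline{\xi^{(I)}},
\end{equation}
where $F=\sum_{j\in I}U_j\Delta_jU_j^*$ and
$\tilde F=\sum_{j\in I}U_j\tilde\Delta_jU_j^{\top}$. The matrices $\Delta_j$
and $\tilde\Delta_j$ are diagonal with Frobenius norm at most $C_0/\sqrt N$,
and each $\Delta_j$ is traceless.

Replace $U_j$ by $U_j'$ in these two sums, keeping the diagonal matrices fixed.
By boundedness, each new sum has Frobenius norm at most
$C_0\sqrt{Kw/N}\le C_0$. By Cauchy--Schwarz, the replacement changes each sum
in trace norm by at most $2\sqrt{KN}\,C_0\sqrt{w/N}\le2C_0\sqrt N$. Hence
\[
\|F\|_*,\ \|\tilde F\|_*\le3C_0\sqrt N.
\]
So each matrix has $O(N^{3/4})$ singular values above $N^{-1/4}$. There are at
most $4K^{452}$ pairs $(I,v)$. On a subspace of codimension at most $N$, the
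last two terms of \eqref{eq:incr} therefore have total norm at most
$2\lambda N^{-1/4}\|\xi\|$ for all these pairs.

Now compute, using \eqref{eq:rankone}, the part of $B_{Y_1}(e)$ that comes from
layers in different windows. The leading term of \eqref{eq:incr} vanishes unless
$v=y$. For $v=y$, it traces $r$ closed squares with the side labels as sides.
Different squares do not interact, because each has sum zero. The sides
$x_1,\dots,x_4$ of square $l$ satisfy
$\sum_{a<b}\operatorname{Im}(x_a^*x_b)=2\varepsilon\|\xi_l\|^2$. So the leading
terms contribute exactly $-4\|\xi\|^2$. The other terms contribute
\[
O\bigl(K^{190}(rq)^2\lambda N^{-1/4}\bigr)\|\xi\|^2
=O(K^{785}N^{-1/4})\|\xi\|^2,
\]
which is at most $\|\xi\|^2/2$ in absolute value.

\emph{Step 3: Area within windows, and small eigenvalues.}
By \eqref{eq:rankone}, pairs of layers in a common window contribute at most
$w\sum_{v\in\mathcal V}\sum_{j\le m}\|H_jv\|^2$ to $B_{Y_1}(e)$. As a form in
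$\xi$, this has trace at most
\[
w|\mathcal V|\,m\,\frac{4\lambda^2C_0^2}{N}
=\frac{64C_0^2|\mathcal V|\,rN}{q}\le\frac{rN}{K}.
\]
It is thus at most $\|\xi\|^2/2$ on a subspace of codimension at most $2rN/K$.

By \eqref{eq:close}, we have $\|\cJ e\|\le(K+1)\|e\|$ on a subspace of
codimension at most $K^2N$. There, \eqref{eq:dyadic} and \eqref{eq:T} give
$|B_{Y_2}(e)|\le K^{-75}(K+1)^2rK^2\|\xi\|^2\le\|\xi\|^2/2$. Altogether,
\begin{equation}\label{eq:test}
B_Y(e)\le-\tfrac52\|\xi\|^2,\qquad \|Je\|_F\le(K+1)\|e\|
\end{equation}
on a subspace of codimension $O(rN/K)$.

\emph{Step 4: A bound for the closing path.}
Condition on the closing block and fix $(\cG,R)$. By \eqref{eq:dyadic},
$|B_Y(RZ)|\le M_{|Y|}(RZ)$ for $Z\in\cG$. For $W\succeq0$, the form
$M_W(R\,\cdot)$ has trace at most $K^9N\tr W$ and norm at most $K^8\|W\|$.

Split the spectrum of $|Y|$ at $K^{-13}$. The lower part gives a form of norm
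at most $K^{-5}$. The upper part has trace at most
$K^{13}\|Y\|_F^2\le K^{53}$, so it gives a form of trace at most $K^{62}N$.
Trimming yields a subspace $\cG_Y\subseteq\cG$, of codimension at most
$K^{68}N$ in $\hh$, on which $M_{|Y|}(RZ)\le2K^{-5}\|Z\|_F^2$.

Let $\Gamma$ be the positive square root of this form on $\cG_Y$, extended by
zero on $\cG_Y^\perp$. Since $\tr|Y|\le K^{20}\sqrt N$,
\begin{equation}\label{eq:Gamma}
\|\Gamma\|^2\le2K^{-5},\qquad \|\Gamma\|_F^2\le K^{29}N^{3/2},\qquad
|B_Y(RZ)|\le\|\Gamma Z\|_F^2\quad(Z\in\cG_Y).
\end{equation}
The operator $\Gamma$ does not depend on the test block.

\emph{Step 5: Closing the test loops adds little area.}
We claim that, overwhelmingly over the test block,
\begin{equation}\label{eq:claim}
\|\Gamma JT\|_F^2\le rN/K\quad\text{for every array $z$ allowed in Step 1.}
\end{equation}
First fix $z$. We have $JT\xi=\sum_{j,a}f_{j,a}(\xi)P_{j,a}$, where
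$P_{j,a}=u_{j,a}u_{j,a}^*-I/N$. Changing the sign of one column preserves Haar
measure, fixes $P_{j,a}$, and changes the sign of $f_{j,a}$. So the cross terms
have mean zero. Each $P_{j,a}$ is isotropic in $\hh$ and has Frobenius norm at
most one. Thus
\[
\E\|\Gamma JT\|_F^2\le4\lambda^2C_0^2m\,\frac{\|\Gamma\|_F^2}{N^2-1}
=O(K^{170}\sqrt N)\le N/4.
\]
With probability at least $1/2$, the test block therefore satisfies
$\|\Gamma JT\|_F^2\le N$, and the restriction of $J$ to it has squared norm at
most $K$.

By Lemma~\ref{lem:tools}(i), the test block is overwhelmingly close to a block
$U''$ with these two properties. Build $J''$ and $T''$ from $U''$ and the same
$z$. On the test block, $\|J-J''\|_F^2\le4KN$ and
$\|T-T''\|_F^2\le4\lambda^2C_0^2K$. By \eqref{eq:T} and \eqref{eq:Gamma},
\begin{align*}
\|\Gamma JT\|_F
&\le\|\Gamma J''T''\|_F+\|\Gamma J''(T-T'')\|_F+\|\Gamma(J-J'')T\|_F\\
&\le2\sqrt N+\sqrt{8rN}/K.
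\end{align*}
Take a union bound over an entrywise $N^{-5}$-net of the allowed arrays $z$,
which has size $N^{O(N^2)}$. Passing to the nearest net point changes
$\|\Gamma JT\|_F$ by at most one. This proves \eqref{eq:claim}. In particular,
it covers the array chosen in Step 1, although that array depends on the frames.

\emph{Step 6: Conclusion.}
Restrict to a subspace of vectors $\xi$ on which \eqref{eq:test} holds,
$Z:=JT\xi\in\cG_Y$, and $\|\Gamma Z\|_F^2\le\|\xi\|^2/2$. The total codimension
is $O(rN/K)$, so at least $rN>d_0$ dimensions remain. Put $h=e-RZ\in\ker J$.
The two blocks have sums $Z$ and $-Z$, and $\omega_Y(Z,-Z)=0$. Hence
\[
B_Y(h)=B_Y(e)+B_Y(RZ)\le-2\|\xi\|^2.
\]
In particular, $\xi\mapsto h$ is injective. Finally,
\[
\|h\|^2\le\bigl(1+K^8(K+1)^2\bigr)rK^2\|\xi\|^2\le N\|\xi\|^2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:area}}

We have $U_j^*U_{j+1}=D_jQ_{j+1}$, and multiplication by a mask preserves the
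property in Lemma~\ref{lem:tools}(iii). So, with probability
$1-e^{-\Omega(N)}$, the frames are spreading for every $\theta$.

For fixed $\theta$, the frames $U_1,\dots,U_n$ are independent and Haar
distributed. They depend only on the first $n$ masks. Take an entrywise
$N^{-10}$-net of the phases of these masks modulo $2\pi$, and an $N^{-10}$-net
of $\{Y\in\hh:\|Y\|=1\}$ in operator norm. There are $N^{O(N^2)}$ pairs of net
points. Overwhelmingly, the conclusions of Lemma~\ref{lem:closing} and
Proposition~\ref{prop:fixed} hold at all of them. We work on the intersection
of these events.

Let $\theta$ and $Y$ be arbitrary. By homogeneity we may assume $\|Y\|=1$. Use
primes for objects at the nearest net point. Telescoping gives
$\|U_j-U_j'\|\le2N^{-9}$, and hence
\[
\|J-J'\|\le\|\cJ-\cJ'\|\le N^{-8},\qquad \|\cJ\|,\|\cJ'\|\le N.
\]
The map $JR'$ differs from the inclusion of $\cG'$ by at most $K^4N^{-8}$. Thus
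$J$ has a right inverse $\hat R$ of norm at most $2K^4$ on the subspace
$JR'\cG'$, whose codimension is at most $d_0$.

The subspace of $\ker J'$ given by Proposition~\ref{prop:fixed} has dimension
greater than $d_0$. It therefore contains a unit vector $h'$ with
$Jh'\in JR'\cG'$. Put $h=h'-\hat RJh'\in\ker J$. Since
$\|Jh'\|_F\le N^{-8}$, we have $\|h-h'\|\le N^{-7}$ and
$\|\cJ h-\cJ'h'\|\le2N^{-6}$. By \eqref{eq:dyadic},
\[
B_Y(h)\le-\frac1N+O(N^{-5})\le-\frac{\|h\|^2}{2N}.
\]
Normalize $h$ and extend it by zero on the remaining masks. \qed

\end{document}
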